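# LOWER BOUNDS FOR WELL-POSED MIXED INTEGER FORMULATIONS OF BIMATRIX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed integer convex programs whose data depend uniformly continuously on the payoffs of a bimatrix game, and whose nearly feasible, nearly optimal solutions are nearly in equilibrium, uniformly over the games. Whatever its size, such a program for finding one equilibrium point of an $m$ by $n$ game ($m,n\ge2$) has at least $\log_2\binom{m+n-3}{m-1}$ integer variables. This holds even if it need only handle games that are zero-sum outside one row. For square games the bound is within 3 of the best possible. If the program must retain an exact equilibrium point but may admit solutions of regret $\epsilon$, where $n^{-1/20}\le\epsilon\le1/10$, then the least number of integer variables for large $n$ by $n$ games is of order $\epsilon^{-2}\log^2n$. No complexity hypothesis is used.

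## A. Introduction

A bimatrix game is a pair $G=(A,B)$ of real $m$ by $n$ matrices, holding the payoffs of the row player and of the column player. Let $\mathcal G$ be the set of games with all entries in $[-1,1]$, and $\Sigma$ the set of pairs $z=(x,y)$ of mixed strategies. Write $e$ for a column of 1's. The *regret* of $z$ is

$$\rho(G,z)=\max\Big\{\max_i\,(Ay)_i-x^TAy,\ \ \max_j\,(B^Tx)_j-x^TBy\Big\},\tag{1}$$

and $z$ is an *equilibrium point* if its regret is 0.

A zero-sum game is solved by a linear program. For the general game Mills [16] proposed a mixed integer program, and the usual program of this kind has one binary variable for each of the $m+n$ pure strategies [19]. Lemke and Howson [12], in introducing their path-following method, suggested that the general game has no linear formulation. One may ask, more exactly, how many of the integer variables can be spared.

The known lower bounds on running time, for exact [6] and approximate [18, 9] equilibria, rest on complexity hypotheses and say nothing about programs of unrestricted size. Unconditional bounds are known for oblivious search [7] (see also [4]) and for sum-of-squares relaxations with oblivious rounding [11]. Pauly [17] has studied how discontinuous a choice of equilibrium must be. The games of von Stengel [20], with more than $2.41^n$ isolated equilibrium points for large $n$, show that $1.27n$ binary variables may be needed to describe *all* equilibrium points of an $n$ by $n$ game. They give no bound for a program that need only produce one, and we know of no earlier bound growing with $n$ for such programs of unrestricted size.

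Here the question is answered for programs that are well-posed in the sense of §B. Roughly, their data vary continuously with the payoffs, and small errors in solving them cause only small regret. For $n$ by $n$ games the least number $q$ of integer variables satisfies

$$\log_2\binom{2n}{n}-3<q\le\Big\lceil\log_2\binom{2n}{n}\Big\rceil .\tag{2}$$

Thus only about $\frac12\log_2n$ of the usual $2n$ variables can be spared. The lower bound already holds on the class $\mathcal R$ of games in $\mathcal G$ for which $A+B$ vanishes outside one specified row. A zero-sum game needs no integer variable, but freeing one row calls for nearly all of them.

A second result concerns programs that retain an exact equilibrium point but admit solutions of regret $\epsilon$. For large $n$ and $n^{-1/20}\le\epsilon\le1/10$, the number of integer variables supplied by the sampling argument of Lipton, Markakis and Mehta [13] is shown to be optimal up to a constant factor.

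The argument has three parts. In §B a program is replaced by finitely many closed sets, which must contain certain "forced" equilibrium points. In §C such points are constructed, on a tree of games at successively smaller scales, so that no two can be assigned to the same set. In §D a single game serves the same purpose for a fixed tolerance.

## B. Formulations and forced equilibrium points

Let $\mathcal C$ be a closed subset of $\mathcal G$, and let $W$ be a convex set of points $w=(z,\xi,u)$, with $z\in\Sigma$, $\xi\in\mathbb R^q$, and $u$ of any dimension. For each $G\in\mathcal C$ let $f_G$ and $g_G$ be real convex functions on $W$, and consider the program

$$\text{minimize } g_G(w)\quad\text{subject to}\quad w\in W,\quad f_G(w)\le0,\quad \xi\in\mathbb Z^q.\tag{3}$$

Several constraints are combined into one by taking their maximum. We assume that $f_G-f_{G'}$ and $g_G-g_{G'}$ tend to 0, uniformly on $W$, as $\|G-G'\|\to0$.

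Let $v(G)$ be the optimal value. A *$\delta$-solution* is a point of $W$ with $\xi$ integral, $f_G(w)\le\delta$, and $g_G(w)\le v(G)+\delta$.

**DEFINITION.** For $\epsilon\ge0$, the program (3) is a *well-posed $\epsilon$-formulation* for $\mathcal C$ if there is a dense subset $\mathcal D$ of $\mathcal C$ such that

(a) for each $G\in\mathcal D$, some optimal solution has $\rho(G,z)=0$;

(b) for each $\epsilon'>\epsilon$ there is a $\delta>0$ such that, for all $G\in\mathcal D$, every $\delta$-solution has $\rho(G,z)\le\epsilon'$.

The formulation is *exact* if $\epsilon=0$.

No rate is prescribed for $\delta$, and the integer variables may be unbounded. Since $\mathcal D$ need only be dense, a program for $\mathcal G$ may disregard degenerate games.

Condition (b) is automatic in the customary situation. Suppose that $W$ is compact, that $f$ and $g$ are continuous in $(G,w)$, that $v$ is continuous, and that all optimal solutions have regret at most $\epsilon$. Then a limit of $\delta$-solutions, as $\delta\to0$, is optimal for the limiting game, and (b) follows by compactness. This covers the linear program for zero-sum games. It also covers the usual system

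$$x_i\le\xi_i,\qquad (Ay)_{i'}-(Ay)_i\le2(1-\xi_i),\qquad \xi_i\in\{0,1\},$$

taken for all rows $i,i'$, together with its counterpart for the columns.

The first lemma adapts the parity argument of Lubin, Vielma and Zadik [14] to a family of programs.

**LEMMA 1.** *A well-posed $\epsilon$-formulation for $\mathcal C$ with $q$ integer variables yields $2^q$ closed sets $F_\alpha\subseteq\mathcal C\times\Sigma$ such that*

(i) *if $(G,z)\in F_\alpha$, then $z$ is an equilibrium point of $G$;*

(ii) *every $G\in\mathcal C$ occurs in some $F_\alpha$;*

(iii) *if $(G,z)$ and $(G,z')$ lie in the same $F_\alpha$, then $\rho(G,\frac12(z+z'))\le\epsilon$.*

*Proof.* For $\alpha\in\{0,1\}^q$, take the pairs $(G,z)$ for which $G\in\mathcal D$, $z$ is an equilibrium point, and $z$ extends to an optimal solution with $\xi\equiv\alpha\pmod2$. Let $F_\alpha$ be their closure. Then (i) holds by continuity of $\rho$, and (ii) by (a) and the compactness of $\Sigma$.

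For (iii), take games $G_\nu\to G$ and $G'_\nu\to G$ in $\mathcal D$, with optimal solutions $w_\nu$ and $w'_\nu$ of parity $\alpha$ whose first components tend to $z$ and $z'$. After passing to a subsequence and possibly exchanging names, $v(G'_\nu)\le v(G_\nu)$. Uniform continuity gives

$$f_{G_\nu}(w'_\nu)\le o(1),\qquad g_{G_\nu}(w'_\nu)\le v(G_\nu)+o(1).$$

The midpoint of $w_\nu$ and $w'_\nu$ has integral $\xi$. By convexity, for any $\delta>0$ it is eventually a $\delta$-solution for $G_\nu$. Apply (b) and pass to the limit. ∎

Call $(G,z)$ *forced in $\mathcal C$* if it is a limit of pairs $(G_\nu,z_\nu)$ in which $G_\nu\in\mathcal C$ and $z_\nu$ is the only equilibrium point of $G_\nu$. A limit of forced pairs is forced. By (i), (ii) and closedness, *every forced pair lies in some $F_\alpha$.*

The upper bounds use the standard binary encoding of a disjunction.

**LEMMA 2.** *Suppose given $S$ finite systems of linear inequalities in $z\in\Sigma$, with coefficients continuous in $G\in\mathcal G$. Suppose that all their solutions have regret at most $\epsilon$, and that each game has an equilibrium point solving one of them. Then $\mathcal G$ has a well-posed $\epsilon$-formulation with linear constraints, zero objective, and $\lceil\log_2S\rceil$ binary variables.*

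*Proof.* Put $q=\lceil\log_2S\rceil$ and $W=\Sigma\times[0,1]^q$. Assign a system to each $\alpha\in\{0,1\}^q$, using every system. Relax each inequality of the system assigned to $\alpha$ by a large constant times $\sum_l|\xi_l-\alpha_l|$, which is affine on $W$. At $\xi=\alpha$ only that system restricts $z$. Condition (a) is immediate, and (b) follows by compactness. ∎

We shall often use *interchangeability* in zero-sum games: a pure strategy used in one equilibrium point is a best reply at every equilibrium point.

## C. The exact problem

Let $m,n\ge2$ and $N=m+n$. Number the rows $0,\dots,m-1$ and the columns $0,\dots,n-1$, with row 1 the exceptional row of $\mathcal R$. The *advantage* of a pure strategy at $z$ is its payoff against the opponent's part of $z$, less the payoff of the same player's strategy 0. Advantages are affine in $z$. Whether $z$ is an equilibrium point depends on the game only through the advantages at $z$.

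**Lists of strategies.** Choose $s\ge1$ and indices

$$1=i_1<i_2<\dots<i_s\le m-1,\qquad 1\le j_1<\dots<j_s\le n-1.\tag{4}$$

Write down row 1, then columns $1,\dots,j_1$, then rows $i_1+1,\dots,i_2$, then columns $j_1+1,\dots,j_2$, and so on through column $j_s$. Finish with rows $i_s+1,\dots,m-1$, if there are any. *Mark* the rows and columns named in (4). The marked sequence is called a *list*.

Denote the terms of a list $\Lambda$ by $\ell_0,\dots,\ell_T$, so that $T\le N-3$. The marked positions are $0=t_0<t_1<\dots<t_L$, where $L=2s-1$, and we put $t_{L+1}=T+1$. For $1\le t\le T$, let $t^-$ be the last marked position before $t$. The strategies $\ell_t$ and $\ell_{t^-}$ belong to opposite players.

**LEMMA 3.** *There are $\binom{N-3}{m-1}$ lists. For any two of them there is a position $t\ge1$, present in both, such that their terms agree through $t$, their marks agree before $t$, and just one of them marks $t$.*

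*Proof.* The number of choices (4) is $\sum_s\binom{m-2}{s-1}\binom{n-1}{s}=\binom{N-3}{m-1}$.

Read a list from the left. If the last marked term so far is a row, the list continues with the next column. If it is a column, the list continues with the next row, or stops if no row is left. So the marks already read determine whether there is a further term, and what it is. Two different lists must therefore first differ in a mark. ∎

**The games.** Let $\tau=(\tau_1,\dots,\tau_N)$ range over $[0,1/(2N)]^N$, and put

$$d_t=\tau_1\tau_2\cdots\tau_t,\qquad c_t=(N-t)/N^2 .$$

Fix a list $\Lambda$, and let $z_t$ be the probability that $z$ gives to $\ell_t$. Define a matrix $M$ by

$$x^TMy=\sum_{t=1}^T\pm\,d_t\,z_t\,(z_{t^-}-c_t)\qquad(z\in\Sigma),\tag{5}$$

with sign $+$ when $\ell_t$ is a row and $-$ when it is a column. The right side is affine in each of $x$ and $y$, so it does define a matrix. At a pure pair at most two terms are nonzero, so the entries of $M$ have absolute value at most $1/N$.

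Put $S_t(z)=\sum d_{t'}z_{t'}$, summed over the positions $t'$ with $(t')^-=t$. This sum is empty when $t$ is unmarked. In the zero-sum game $(M,-M)$ the advantage of $\ell_t$, whichever player owns it, is

$$d_t(z_{t^-}-c_t)-S_t(z)\qquad(1\le t\le T).\tag{6}$$

Row 1 has advantage $-S_0(z)$, and the unlisted columns have advantage 0.

Let $G_\Lambda(\tau)=(A,-M)$, where $A$ is $M$ with row 1 replaced by a copy of row 0. This game lies in $\mathcal R$. Row 1 now has advantage 0, and all other advantages are unchanged.

We next define an equilibrium point of $G_\Lambda(\tau)$. Write $D_h=d_{t_h}$ and $C_h=c_{t_h}$ for $1\le h\le L+1$, and set

$$p_{L+1}=0,\qquad p_L=C_{L+1},\qquad p_{h-1}=C_h+\frac{D_{h+1}}{D_h}\,p_{h+1}\quad(h=L,\dots,1).\tag{7}$$

The ratio $D_{h+1}/D_h$ is read as the monomial $\tau_{t_h+1}\cdots\tau_{t_{h+1}}$. It is thus defined for all $\tau$, and is at most $1/(2N)$. Downward induction gives

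$$0<C_{h+1}\le p_h<C_{h+1}+N^{-2}\le1/N\qquad(0\le h\le L).\tag{8}$$

Let $z_\Lambda(\tau)$ give probability $p_h$ to $\ell_{t_h}$ for $0\le h\le L$, and give each player's remaining probability to strategy 0. By (8) both remainders are positive. The game and the point depend continuously on $\tau$.

At $z_\Lambda(\tau)$ every marked strategy has advantage 0, by (6) and (7). If $t$ is unmarked, say $t_h<t<t_{h+1}$, then $c_t\ge C_{h+1}+N^{-2}>p_h$. The advantage of $\ell_t$ is then

$$d_t(p_h-c_t)\le0,\quad\text{with strict inequality if }d_t>0.\tag{9}$$

Hence $z_\Lambda(\tau)$ is an equilibrium point of $G_\Lambda(\tau)$.

**LEMMA 4.** *Let $\Lambda$ and $\Lambda'$ first differ at position $t$. Suppose $\tau_1,\dots,\tau_t>0$ and $\tau_{t+1}=\dots=\tau_N=0$. Then $G_\Lambda(\tau)=G_{\Lambda'}(\tau)$, and the midpoint of $z_\Lambda(\tau)$ and $z_{\Lambda'}(\tau)$ is not an equilibrium point of this game.*

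*Proof.* Only the first $t$ terms of (5) survive, and by Lemma 3 they are the same for both lists. Say $\Lambda$ marks $t$. At $z_\Lambda(\tau)$ the strategy $\ell_t$ has positive probability and advantage 0. At $z_{\Lambda'}(\tau)$ it has negative advantage, by (9). At the midpoint it therefore has positive probability and negative advantage. ∎

**Forcing the equilibrium point.** Fix $\Lambda$ and a vector $\tau$ with all components positive. Write $z^*=(x^*,y^*)=z_\Lambda(\tau)$ and $\mu=D_1p_1>0$. For small $\eta>0$, obtain $M^\eta$ from $M$ by adding $\eta$ to every entry of each unlisted column other than column 0.

Let $H(\beta)$ be the zero-sum game whose matrix is $M^\eta$ with $\beta$ added to every entry of row 1. In $H(\beta)$ the advantages (6) are unchanged, row 1 has advantage $\beta-S_0(z)$, and the altered columns have advantage $-\eta$. Varying such a bonus is a known way of describing a Lemke–Howson path (see [8]), and one-parameter families of zero-sum games underlie the treatment of rank one in [1].

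**LEMMA 5.** (i) *The only equilibrium point of $H(\mu)$ is $z^*$.*

(ii) *For $0<\beta\le\mu$, some equilibrium point of $H(\beta)$ uses row 0.*

*Proof.* Consider a pair that uses only the strategies 0 and the marked strategies, the latter with probabilities $p'_0,\dots,p'_L$. Put $p'_{L+1}=0$. The advantages of the marked strategies in $H(\beta)$ are

$$\beta-D_1p'_1\quad(h=0),\qquad D_h(p'_{h-1}-C_h)-D_{h+1}p'_{h+1}\quad(1\le h\le L).\tag{10}$$

(i) For $\beta=\mu$ these vanish at $z^*$, and every strategy unused by $z^*$ has negative advantage there. So $z^*$ is an equilibrium point. By interchangeability, any equilibrium point is of the form just considered and makes all of (10) vanish. The equations with $h$ even determine $p'_1,p'_3,\dots,p'_L$ in turn. Those with $h$ odd determine $p'_{L-1},p'_{L-3},\dots,p'_0$ in turn. Hence $p'=p$.

(ii) Define the probabilities of odd index by

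$$p'_1=\beta/D_1,\qquad p'_{h+1}=\frac{D_h}{D_{h+1}}\max\{0,\ p'_{h-1}-C_h\}\quad(h=2,4,\dots,L-1).$$

Let $l$ be the last odd index with $p'_l>0$. The earlier ones of odd index are positive too, since a zero would propagate. Put $p'_h=0$ for even $h>l$, and

$$p'_{h-1}=C_h+\frac{D_{h+1}}{D_h}\,p'_{h+1}\qquad(h=l,l-2,\dots,1).$$

Both recursions are monotone, and by (7) the $p_h$ satisfy them with $\beta=\mu$. Hence $0\le p'_h\le p_h$ for all $h$. The strategies 0 thus receive positive probability, and the unmarked strategies other than these still have negative advantage.

By construction, the quantities (10) vanish for $h\le l$. For $h>l$ they are nonpositive and $p'_h=0$. So the pair is an equilibrium point. ∎

**LEMMA 6.** *For every $\Lambda$ and $\tau$, the pair $(G_\Lambda(\tau),z_\Lambda(\tau))$ is forced in $\mathcal R$.*

*Proof.* By continuity we may suppose all components of $\tau$ positive. Write $M^\eta_i$ for row $i$ of $M^\eta$. Let $G^\eta=(A^\eta,-M^\eta)$, where $A^\eta$ agrees with $M^\eta$ except that its row 1 is

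$$(1-\eta)M^\eta_0+\eta\,(M^\eta_1+\mu e^T).$$

For small $\eta$ this game lies in $\mathcal R$, and it tends to $G_\Lambda(\tau)$ as $\eta\to0$. We show that $z^*$ is its only equilibrium point.

Let $z=(x,y)$ be an equilibrium point of $G^\eta$. Put $S=S_0(z)\ge0$ and $\beta=(1-\eta)S+\eta\mu>0$. The advantage of row 1 at $z$ is

$$\eta(\mu-S)=\beta-S.$$

So all advantages at $z$ are the same in $G^\eta$ as in $H(\beta)$, and $z$ is an equilibrium point of $H(\beta)$.

*Case I.* $S<\mu$. Then $\beta<\mu$. Row 1 has positive advantage, so row 0 is not a best reply at $z$. This contradicts Lemma 5(ii) and interchangeability.

*Case II.* $S>\mu$. Then $\beta>\mu$. Row 1 has negative advantage, so $x$ does not use it. Since $x$ is optimal in $H(\beta)$ and guarantees the same amount in $H(\mu)$, the value of $H(\beta)$ is at most that of $H(\mu)$. But in $H(\beta)$ the strategy $x^*$ guarantees the value of $H(\mu)$ plus $(\beta-\mu)p_0>0$, a contradiction.

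Therefore $S=\mu=\beta$, and $z=z^*$ by Lemma 5(i). ∎

**THEOREM 1.** *Let $m,n\ge2$. Every well-posed exact formulation for $\mathcal G$, or for $\mathcal R$, has at least*

$$\log_2\binom{m+n-3}{m-1}$$

*integer variables. Each class has such a formulation with linear constraints and at most $\lceil\log_2\binom{m+n}{m}\rceil$ binary variables.*

*Proof.* Take the sets $F_\alpha$ of Lemma 1. A pair forced in $\mathcal R$ is also forced in $\mathcal G$, so in either case every pair of Lemma 6 lies in one of these sets.

Call a map $\kappa$ from the set of lists to $\{0,1\}^q$ a *color*. There are finitely many colors. To each $\tau$ with positive components assign a color $\kappa$ such that

$$(G_\Lambda(\tau),z_\Lambda(\tau))\in F_{\kappa(\Lambda)}\quad\text{for all }\Lambda.\tag{11}$$

Now color the shorter positive sequences, for $t=N-1,\dots,0$. Give $(\tau_1,\dots,\tau_t)$ a color which $(\tau_1,\dots,\tau_t,\tau_{t+1})$ has for arbitrarily small positive $\tau_{t+1}$. The sets $F_\alpha$ are closed and the pairs in (11) are continuous in $\tau$. By downward induction, if $(\tau_1,\dots,\tau_t)$ has color $\kappa$, then (11) holds at $(\tau_1,\dots,\tau_t,0,\dots,0)$.

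Let $\kappa$ be the color of the empty sequence. By construction there are positive sequences of every length $t\le N$ with color $\kappa$. Given two lists, take such a sequence whose length is the position at which they first differ. Lemma 4 and Lemma 1(iii) show that $\kappa$ takes different values on the two lists. Thus $\kappa$ is one-to-one, and $2^q\ge\binom{N-3}{m-1}$.

For the upper bound, take one system for each pair of nonempty sets $I$ of rows and $J$ of columns with $|I|=|J|$. It requires that $x$ and $y$ vanish outside $I$ and $J$, and that all members of $I$ and $J$ be best replies. There are $\binom Nm-1$ systems, and their solutions are equilibrium points. A nondegenerate game has an equilibrium point with supports of equal size [12], so one of the systems is solvable. By taking limits the same is true of every game. Lemma 2 now gives a formulation in which (a) and (b) hold for all games, and which therefore also serves for $\mathcal R$. ∎

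For $m\le n$,

$$\binom Nm\Big/\binom{N-3}{m-1}=\frac{N(N-1)(N-2)}{m\,n(n-1)}<\frac{4N}{m}.$$

When $m=n$ the right side is 8, which proves (2).

The proof used only properties (i)–(iii) of the closed sets $F_\alpha$. These are shared by the solution sets of any family of systems as in Lemma 2 with $\epsilon=0$. For square games, then, enumeration of supports uses fewer than eight times the least possible number of such systems.

## D. The problem with a fixed tolerance

In this section $m=n$. We use games $(0,B)$, in which the row player is wholly indifferent. The first lemma rests on the classical construction of a zero-sum game with a prescribed unique solution (cf. [5]).

**LEMMA 7.** *Let $(0,B)\in\mathcal G$, and let $y$ be a best reply to $x$. Suppose that the number of pure best replies to $x$ is at least the number of positive components of $x$. Then $((0,B),(x,y))$ is forced in $\mathcal G$.*

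*Proof.* Let $J$ be the set of pure best replies to $x$. Choose a set $I$ of $|J|$ rows containing the support of $x$. Since limits of forced pairs are forced, we may make arbitrarily small changes in the data. Scale $B$ so that its entries lie in $(-1,1)$. Move $x$ and $y$ so that their supports are exactly $I$ and $J$, and add small constants to the columns of $B$ so that this move leaves $B^Tx$ unchanged.

Put $M=(By)e^T-B$. Then $My=0$, and $x^TM\ge0$ with equality exactly on $J$.

Define a matrix $E$ as follows. Its $I$ by $J$ block has rank $|I|-1$, with left kernel spanned by $x_I$ and right kernel spanned by $y_J$. Its rows outside $I$ consist of $-1$'s, and its other entries are 0. Let $M_\lambda=M+\lambda E$ for $\lambda>0$. Then $M_\lambda y\le0$ with equality exactly on $I$, and $x^TM_\lambda\ge0$ with equality exactly on $J$.

For all but finitely many $\lambda$, the $I$ by $J$ block of $M_\lambda$ has rank $|I|-1$. For these $\lambda$, interchangeability shows that $(x,y)$ is the only equilibrium point of $(M_\lambda,-M_\lambda)$.

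Finally, $B-\lambda E=(By)e^T-M_\lambda$. So the game $(\lambda M_\lambda,\,B-\lambda E)$ has the same best replies as $(M_\lambda,-M_\lambda)$. It lies in $\mathcal G$ for small $\lambda$, and tends to $(0,B)$. ∎

**LEMMA 8.** *There is an absolute constant $c>0$ with the following property. For all large $n$ and all $\epsilon$ with $n^{-1/20}\le\epsilon\le1/10$, some game $(0,B)\in\mathcal G$ has at least $2^{c\epsilon^{-2}\log^2n}$ forced equilibrium points, the midpoint of any two of which has regret greater than $\epsilon$.*

*Proof.* Put

$$\theta=10\epsilon,\qquad r=\lfloor n^{1/4}\rfloor,\qquad k=\lfloor\theta^{-2}\ln r\rfloor,\qquad R=\lfloor n/2\rfloor.$$

Then $\theta\le1$ and $(1+\theta^2)^k\le r$. For large $n$ we have $\lfloor\ln r\rfloor\le k\le\sqrt r$.

Take $k-1$ disjoint blocks in $\{2,\dots,r\}$, each of size $b=\lfloor\sqrt r\rfloor$. Consider the $b^{k-1}$ sets consisting of the element 1 and one element from each block. For a given such $J$, at most $2^kb^{k/2}$ of the sets $J'$ satisfy $|J\setminus J'|<k/2$. A greedy choice therefore gives a family $\mathcal J$ with

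$$|\mathcal J|\ge2^{-k}b^{k/2-1},\qquad |J\setminus J'|\ge k/2\quad\text{for distinct }J,J'\in\mathcal J.\tag{12}$$

For $\omega$ uniform on $\{-1,1\}^r$, put $\phi_J(\omega)=\prod_{j\in J}(1+\theta\omega_j)\ge0$. With $1_J$ the indicator vector of $J$,

$$\mathbb E\,\phi_J=1,\qquad \mathbb E\,[\phi_J\,\omega]=\theta1_J,\qquad \mathbb E\,\phi_J^2=(1+\theta^2)^k\le r.$$

Draw $\omega^1,\dots,\omega^R$ independently. Let $a_J$ and $u_J$ be the sample means of $\phi_J(\omega)$ and $\phi_J(\omega)\omega$. Each of these $r+1$ scalar means has variance at most $r/R$, so for large $n$

$$\mathbb E\big(|a_J-1|+\|u_J-\theta1_J\|_1\big)\le(r+1)\sqrt{r/R}\le\tfrac12 .$$

By Markov's inequality and averaging, there is a sample for which the quantity in parentheses is at most 1 for at least half of the sets $J\in\mathcal J$. Fix this sample and discard the other sets.

For each remaining $J$, the identity

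$$\tfrac\theta2\,1_J=\tfrac12u_J+\tfrac12(\theta1_J-u_J)$$

expresses $\frac\theta21_J$ as a nonnegative combination of the $\omega^i$ and the $2r$ signed unit vectors. The total weight is $\frac12(a_J+\|u_J-\theta1_J\|_1)\le1$. The convex hull of these vectors contains 0, and hence contains $\frac\theta21_J$. By Carathéodory's theorem, $r+1$ of the vectors suffice.

Take these $R+2r$ vectors as rows, and add zero rows to make $n$ rows. Repeat each of the $r$ columns at least $r+1$ times, to make $n$ columns. This is $B$.

For each remaining $J$ there is thus a strategy $x_J$, using at most $r+1$ rows, against which the copies of columns in $J$ pay $\theta/2$ and all other columns pay 0. Let $y_J$ give probability $1/k$ to the first copy of each column in $J$. By Lemma 7, $(x_J,y_J)$ is forced.

Consider the midpoint of the points belonging to $J$ and $J'$. Column 1 pays $\theta/2$ there, while the columns in the symmetric difference of $J$ and $J'$ pay $\theta/4$. By (12) the latter carry probability at least $1/2$. The regret is therefore at least $\theta/8>\epsilon$.

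The number of points is at least $|\mathcal J|/2$. By (12) its logarithm is at least a constant times $k\log n$, and hence at least a constant times $\epsilon^{-2}\log^2n$. ∎

**THEOREM 2.** *There are absolute constants $c,C>0$ such that, for all large $n$ and $n^{-1/20}\le\epsilon\le1/10$, the least number $q$ of integer variables in a well-posed $\epsilon$-formulation for the $n$ by $n$ games $\mathcal G$ satisfies*

$$c\,\epsilon^{-2}\log^2n\le q\le C\,\epsilon^{-2}\log^2n .$$

*Proof.* By Lemma 1(iii), the forced points of Lemma 8 lie in different sets $F_\alpha$. This gives the lower bound.

The upper bound uses the sampling argument of [13], with a linear system attached to each sample, in the manner of [3]. Let $K$ be the least integer exceeding $32\epsilon^{-2}\ln(4n)$. For each pair $(\hat x,\hat y)$ of averages of $K$ pure strategies, take the system

$$\begin{aligned}\|A(y-\hat y)\|_\infty&\le\epsilon/4,& A\hat y&\le(x^TA\hat y+\epsilon/2)\,e,\\ \|B^T(x-\hat x)\|_\infty&\le\epsilon/4,& B^T\hat x&\le(\hat x^TBy+\epsilon/2)\,e.\end{aligned}$$

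It is linear in $(x,y)$, and its solutions have regret at most $\epsilon$.

Given an equilibrium point $(x,y)$, form $\hat x$ and $\hat y$ from $K$ independent samples of $x$ and of $y$. By Hoeffding's inequality, the conditions on the left fail with probability at most $4n\exp(-K\epsilon^2/32)<1$. When they hold, those on the right follow from the equilibrium property. There are at most $n^{2K}$ systems, and Lemma 2 applies. ∎

## E. Remarks

Theorem 1 cannot be obtained by counting the convex pieces of the equilibrium set of a single game. That set is the union of the maximal Nash subsets [10]. When $B$ is made positive, each of these is determined by a face of the polytope $\{x\ge0:B^Tx\le e\}$. For $m=n$, the upper bound theorem [15] allows at most

$$\sum_{i\le n/2}\binom{n-1+i}{i}(2^i+2^{n-i})=O\big(n\,(27/2)^{n/2}\big)$$

nonempty faces. So for large $n$, all equilibrium points of any one game can be described with $1.88n$ binary variables. By (2), a well-posed program that finds just one equilibrium point of each game needs more.

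Condition (b) cannot be replaced by the bare requirement that optimal solutions be equilibrium points. Number the support systems in the proof of Theorem 1. Form the convex hull of their solution sets by the method of Balas [2], with weight $\lambda_i$ on the $i$th system, and minimize $\sum i\lambda_i$. The optimum puts all weight on the first solvable system. This is a single linear program, of exponential size, whose optimal solutions are equilibrium points. Its optimal value jumps as the payoffs vary, and it fails (b) whenever the bound of Theorem 1 is positive. The suggestion of Lemke and Howson therefore needs some restriction on size or on well-posedness.

Likewise, Theorem 2 depends on the exact equilibrium point demanded in (a). The cube $\mathcal G$ can be covered by $2n^2+1$ finite families of small closed cells, disjoint within each family. Choose on each cell one point of regret at most $\epsilon$, and extend the choices for each family to a continuous map $\zeta_i:\mathcal G\to\Sigma$. The systems $z=\zeta_i(G)$, $\rho(G,\zeta_i(G))\le\epsilon$ then need only $O(\log n)$ binary variables.

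Neither theorem bounds running time. Indeed $A+B$ has rank at most one on $\mathcal R$, and rational games of this kind are solved in polynomial time by a binary search over linear programs [1].

The bounds of Theorem 1 differ by a bounded amount when $m\le n$ and $n/m$ is bounded. For fixed $m$ and large $n$ they are about $(m-1)\log_2n$ and $m\log_2n$, and we have not closed this gap.
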